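\documentclass[a4paper, 12pt, onecolumn]{ieeeconf}
\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{algorithm}{Algorithm}
\newtheorem{problem}{Problem}
\newtheorem{example}{Example}

\newcommand{\eps}{\varepsilon}
\newenvironment{pf}[1]{\medskip\noindent\textbf{Proof of #1.} }{\hfill\QED\medskip}

\title{\LARGE \bf On the Least Rate of Communication between Supervisors\\ in Modular and Decentralized Supervisory Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine how often local supervisors of a finite discrete-event system have to communicate. Communication is instantaneous and reliable, and its cost is the worst-case number of sessions in which the supervisors pool their observations. For every solvable nonblocking control problem with regular lower and upper specifications, the least asymptotic number of sessions per observable event, over all deterministic protocols with unlimited memory, is rational. This rate can be computed whenever it is positive. Solvability within a given positive rational rate is decidable, whereas solvability at rate zero is not. For a modular plant with a fixed number of fully observed components and a controllable specification to be achieved exactly, the rate is computable in polynomial time, zero or not. If the number of components is not fixed, deciding whether it is zero is PSPACE-complete.
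\end{abstract}

\section{Introduction and motivation}
We study how often the local supervisors of a discrete-event system must talk to each other. In the theory of Ramadge and Wonham~\cite{RW87}, a supervisor watches a finite generator and disables some of its events, so that the system is safe and can always complete a task. If the system has several components, one would like to give each of them its own supervisor. A specification that couples the components may then force the supervisors to exchange information.

Coordination control organizes this exchange by a fixed alphabet $\Sigma_k$ of events shared by all supervisors. Komenda, Masopust and van Schuppen~\cite{KMS} characterize when such supervisors achieve a specification. They leave open how $\Sigma_k$ should be chosen. A smallest alphabet that decomposes the specification is NP-hard to find~\cite{JDEDS} and may admit only the empty solution, while the full alphabet means that everything is communicated. They also call for richer forms of communication. Behind both questions is the problem of what, when, and to whom controllers should communicate~\cite{vS03}.

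We solve the ``when'' part for the following cost. After an event that it observes, a supervisor may open a \emph{session}, in which all supervisors pool their observations. Sessions are instantaneous and reliable, and each costs one unit, whatever the length of its messages. A \emph{protocol} is a deterministic rule, with arbitrary memory, that tells each supervisor when to open a session and what to disable. Formal definitions are given in Section~\ref{sec:prelim}.

\begin{problem}\label{problem}
Let $G$ be a generator controlled by $m$ supervisors, and let $A\subseteq K\subseteq L_m(G)$ be regular languages with $K\ne\emptyset$. A \emph{solution} is a protocol $\pi$ such that
\[
A\subseteq L_m(\pi/G)\subseteq K \qquad\text{and}\qquad L(\pi/G)=\overline{L_m(\pi/G)}\,.
\]
Let $c_\pi(n)$ be the largest number of sessions along a word of $L(\pi/G)$ with at most $n$ observable events. The \emph{rate} of $\pi$ is $\limsup_n c_\pi(n)/n$. Determine the infimum $\rho$ of the rates of all solutions, and a solution that attains it. \QEDopen
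\end{problem}

For $A=K$, the specification is to be achieved exactly, as in~\cite{KMS}. For $A=\emptyset$, any nonempty, safe and nonblocking behavior is acceptable.

We obtain two main results. The first holds for arbitrary finite plants and observations (Theorem~\ref{thm:general}). If a solution exists, then $\rho$ is rational and attained, and for every rational $r>0$ we can decide whether rate $r$ suffices. Thus nonblocking decentralized synthesis, which is undecidable without communication~\cite{Thistle,Tripakis}, is decidable under every positive budget. The restriction to $r>0$ is necessary (Theorem~\ref{thm:undec}).

The second result concerns the setting of~\cite{KMS}: the plant is modular, every supervisor fully observes its component, and $A=K$ is controllable (Theorem~\ref{thm:modular}). For a fixed number of components, $\rho$ is then computable in time polynomial in the size of a generator for $K$. A local threshold rule is optimal among all protocols up to an additive constant. For an unbounded number of components, deciding whether $\rho=0$ is PSPACE-complete (Theorem~\ref{thm:pspace}).

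The closest earlier work optimizes in a weaker sense or over restricted policies. Wong and van Schuppen~\cite{WvS} study the existence of minimal communication channels. Barrett and Lafortune~\cite{BL} synthesize communicating controllers that do not anticipate future communication. Rudie, Lafortune and Lin~\cite{RLL} compute inclusion-minimal sets of communicated transitions for two agents, and~\cite{WLL} treats acyclic systems. Asymptotic costs are considered by Ricker~\cite{Ricker}, and scarce synchronization is advocated by Peled and Schewe~\cite{PS}. We know of no earlier algorithm that finds the least rate over all protocols, even for two components.

Some of our tools are borrowed. Planning from one session to the next follows the common-information approach~\cite{NMT} and synchronization models of multi-agent planning~\cite{XLZ}. Mean-payoff games were used by Cassez and Tripakis~\cite{CT} to optimize the sensors of a single diagnoser. We combine cost with nonblockingness by alternating two strategies, as in~\cite{CHJ}. The word ``treaty'' comes from distributed databases~\cite{Roy}.

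Section~\ref{sec:prelim} defines protocols. Section~\ref{sec:general} treats arbitrary plants, and Section~\ref{sec:modular} modular ones. Section~\ref{sec:comparison} compares protocols with coordinator alphabets, and Section~\ref{sec:buffer} solves an example. All proofs are in the appendix.

\section{Preliminaries and definitions}\label{sec:prelim}
A \emph{generator} $G$ is a deterministic finite automaton over $\Sigma$ with a partial transition function. Its generated and marked languages are $L(G)$ and $L_m(G)$. We write $qw$ for the state reached from $q$ by $w$, and $\overline L$ for the prefix closure of $L$. A language $K$ is \emph{controllable} if no uncontrollable event leads from $\overline K$ to $L(G)\setminus\overline K$.

Supervisor $i\in\{1,\dots,m\}$ observes an alphabet $\Sigma_i\subseteq\Sigma$ through the projection $P_i$, which erases the other events. The events of $\Sigma_o=\bigcup_i\Sigma_i$ are \emph{observable}. Throughout, the \emph{length} $|w|$ counts only observable events. We write $x\equiv y$ if $P_i(x)=P_i(y)$ for all $i$. Equivalent words have the same length.

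An event $a$ can be disabled by the supervisors of a given set $I(a)$, which is empty if and only if $a$ is uncontrollable. Supervisors also mark, as in~\cite{KMS}. We represent marking by a symbol $\#\notin\Sigma$ with $I(\#)=\{1,\dots,m\}$. Finally, a given set $\Sigma_v$ of controllable and observable events can be \emph{vetoed} by a coordinator whenever their occurrence would open a session. The usual model of communicating supervisors has $\Sigma_v=\emptyset$. Vetoes are included to cover coordination control, where an event of $\Sigma_k$ can be disabled remotely. An event that does not occur costs nothing.

\begin{definition}[Plan]
A \emph{treaty} is a tuple of nonempty prefix-closed languages $T_i\subseteq\Sigma_i^*$. A word $x\in\Sigma^*$ is \emph{silent} if $P_i(x)\in T_i$ for all $i$. The \emph{report} of $xa$, for $a\in\Sigma_o$, is $(P_1(x),\dots,P_m(x);a)$. A \emph{plan} consists of
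\begin{itemize}
\item a treaty;
\item for every $i$ and $u\in T_i$, a set $d_i(u)\subseteq\Sigma\cup\{\#\}$ of \emph{refused} symbols;
\item a set of \emph{vetoed} reports of words $xa$ such that $a\in\Sigma_v$, $x$ is silent, and $xa$ is not.
\end{itemize}
The plan \emph{allows} a symbol $a$ after a silent word $x$ if $a\notin d_i(P_i(x))$ for all $i\in I(a)$ and no veto applies to $xa$. \QEDopen
\end{definition}

The \emph{depth} of a plan is the supremum of the lengths of the words in its treaty. The \emph{cut} of a plan at depth $D$ deletes the longer words from the treaty and keeps the refusals and vetoes that still apply.

\begin{definition}[Protocol]
A \emph{history} is a finite sequence of reports, and a \emph{protocol} $\pi$ assigns a plan to every history. The system starts with the plan of the empty history. Let $x$ be the word executed since the current plan took effect. If an event $a$ occurs and $xa$ is not silent, a \emph{session} is held: the report of $xa$ is appended to the history, and the plan of the new history takes effect. The word $xa$ is a \emph{round}.

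The language $L(\pi/G)$ consists of the words of $L(G)$ in which every event is allowed when it occurs. Such a word is in $L_m(\pi/G)$ if it is in $L_m(G)$ and $\#$ is allowed after it. \QEDopen
\end{definition}

Thus supervisor $i$ opens a session when its local word leaves $T_i$. The history determines all that anybody has observed up to the last session. Hence every deterministic scheme of instantaneous messages, in which exchanges are started by a supervisor that has just observed an event, is simulated by a protocol with one session per exchange. A protocol is \emph{finite-state} if it uses finitely many plans, all of finite depth, selected by a finite automaton that reads the reports.

After a word $w\in\overline K$, an event $a$ is \emph{required} if $wa\in\overline A$, and \emph{forbidden} if $wa\in L(G)\setminus\overline K$. The symbol $\#$ is required if $w\in A$, and forbidden if $w\in L_m(G)\setminus K$. By a product construction, we fix a generator $H$ with $L(H)=\overline K$ and $L_m(H)=K$ whose state determines the required and the forbidden symbols. Its state set is $Q$ and its initial state is $q_0$.

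A \emph{game operator} on a finite set $X$ is a map $\Phi$ on vectors $t:X\to[-\infty,\infty]$ of the following form. Each coordinate of $\Phi t$ is a finite maximum of finite minima, or a finite minimum of finite maxima, of terms $k+t(y)$. Here $y\in X$, and the \emph{weight} $k$ is a nonnegative integer. Maxima are nonempty, and an empty minimum equals $\infty$. The next lemma restates known facts about mean-payoff games.

\begin{lemma}[\cite{EM,ZP}]\label{lem:game}
Let $\Phi$ be a game operator on $X$, let $N=|X|$, and let $t_j=\Phi^j(0)$.
\begin{enumerate}
\item For every $x$, either $t_N(x)=\infty$, in which case we put $\nu(x)=\infty$, or $t_j(x)=j\nu(x)+O(1)$ for a rational number $\nu(x)$.
\item For every rational $\mu>0$, there is a vector $\beta$ with $\Phi\beta\ge\mu+\beta$ such that $-(N-1)\mu\le\beta(x)\le0$ if $\nu(x)\ge\mu$, and $\beta(x)=-\infty$ otherwise.
\end{enumerate}
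The \emph{values} $\nu(x)$ and the vector $\beta$ are computable in polynomial time if the weights are written in unary. \QED
\end{lemma}

\section{Existence of an optimal solution}\label{sec:general}
An \emph{estimate} is a nonempty set $B\subseteq Q$. An \emph{execution} of a protocol from $B$ is a pair $(q,w)$ such that $q\in B$, $qw$ is defined, and every event of $w$ is allowed when it occurs. It is \emph{accepting} if $qw$ is marked and $\#$ is allowed after $w$. The protocol \emph{solves} $B$ if after every execution it allows all required symbols and no forbidden one, and every execution extends to an accepting one. Rates from $B$ are defined by means of executions. The solutions of Problem~\ref{problem} are exactly the protocols that solve $B_0=\{q_0\}$.

Now consider a single plan started at $B$. Its \emph{runs} are the executions $(q,x)$ with $x$ silent. A \emph{step} is an execution $(q,xa)$ such that $(q,x)$ is a run and $a\in\Sigma_o$. It is an \emph{exit} if $xa$ is not silent. The \emph{successor} of the step is the estimate
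\[
\{q'x'a \mid (q',x'a)\text{ is a step and } x'\equiv x\}\,.
\]
Taking successors of exits assigns an estimate to every history that can occur. By induction, it is the set of states in which executions with that history hold their last session.

\begin{definition}\label{def:Yplan}
Let $Y$ be a set of estimates. A plan is a \emph{$Y$-plan at $B$} if
\begin{enumerate}
\item after every run, it allows all required symbols and no forbidden one;
\item every run is accepting, or extends to an accepting run or to a step;
\item the successor of every step, exit or not, belongs to $Y$.
\end{enumerate}
A protocol \emph{stays in $Y$} if, for every history that can occur, it uses a $Y$-plan at the estimate of that history. The set $Y$ is \emph{live} if every $B\in Y$ is solved by a protocol that stays in $Y$ and uses only plans of depth zero. \QEDopen
\end{definition}

A protocol of depth zero holds a session after every observable event, so it is a centralized supervisor. Liveness is therefore a centralized property. The cost of distribution is measured by the operator
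\begin{equation}\label{eq:Phi}
\Phi_Y t(B)=\sup_{p}\ \min_{(q,w)}\ \bigl(|w|+t(B')\bigr),\qquad B\in Y,
\end{equation}
where $p$ ranges over the $Y$-plans at $B$, $(q,w)$ ranges over the exits of $p$, and $B'$ is the successor of $(q,w)$. There may be uncountably many plans, but only finitely many of them matter.

\begin{lemma}\label{lem:finite}
If $Y$ is live, then $\Phi_Y$ is a game operator, and the supremum in~(\ref{eq:Phi}) is attained. \QED
\end{lemma}

Let $\nu_Y$ be the least of the values of $\Phi_Y$. We use the conventions $1/\infty=0$ and $1/0=\infty$.

\begin{proposition}[Characterization]\label{prop:char}
Problem~\ref{problem} has a solution if and only if $B_0$ belongs to a live set. In that case, $1/\rho=\max\{\nu_Y\mid Y\text{ is live and }B_0\in Y\}$. \QED
\end{proposition}

Lemma~\ref{lem:finite} rests on compactness and is not effective. To reach a positive rate, however, plans of a computable depth suffice. This gives the first main result. Let $c(n)$ be the minimum of $c_\pi(n)$ over all solutions $\pi$, where $\pi$ may depend on $n$.

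\begin{theorem}\label{thm:general}
It is decidable whether Problem~\ref{problem} has a solution. If it has one, then:
\begin{enumerate}
\item The number $\rho$ is rational, and some solution has rate $\rho$.
\item Given a rational $r>0$, one can compute $\max(\rho,r)$, and hence decide whether some solution has rate at most $r$. If $r>\rho$, one can construct such a solution that is finite-state.
\item If $A=K$, then $c(n)=\rho n+O(1)$, and a single solution $\pi$ satisfies $c_\pi(n)=\rho n+O(1)$. If also $\rho>0$, one can construct such a solution that is finite-state. \QED
\end{enumerate}
\end{theorem}

Trying $r=1,\frac12,\frac13,\dots$ computes $\rho$ exactly whenever it is positive. The remaining case cannot be recognized in general.

\begin{theorem}\label{thm:undec}
It is undecidable whether a solvable instance has $\rho=0$, even if $m=2$, $\Sigma=\Sigma_o$, and $A=K$ is prefix-closed. \QED
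\end{theorem}

\section{Modular plants}\label{sec:modular}
An instance of Problem~\ref{problem} is \emph{modular} if $G=G_1\|\cdots\|G_m$ is the synchronous product of generators $G_i$ over $\Sigma_i$, the language $A=K$ is controllable, and $I(a)=\{i\mid a\in\Sigma_i\}$ for every controllable $a$. Thus $\Sigma=\Sigma_o$, and $w\in L(G)$ if and only if $P_i(w)\in L(G_i)$ for all $i$, and likewise for marking. The alphabets may overlap arbitrarily.

\subsection{Conflicts and obstructions}
We first remove the plant. The associated \emph{free} instance has $L(G)=L_m(G)=\Sigma^*$ and $I(a)=\{i\mid a\in\Sigma_i\}$ for all events, with the same $K$ and $\Sigma_v$.

\begin{lemma}\label{lem:free}
Every solution of the free instance solves the modular instance. Every solution of the modular instance can be turned into a solution of the free one with the same sessions. \QED
\end{lemma}

From now on the instance is free, and $H$ is the minimal trim generator of $K$. Every symbol is either required or forbidden in every state. If a protocol solves an estimate, then the language marked from each of its states is the set of words $w$ such that the protocol allows all of $w\#$. By minimality, the estimate is a singleton. Conversely, every singleton is solved at depth zero. We thus identify the solvable estimates with $Q$, and write $\Phi=\Phi_Q$ and $t_j=\Phi^j(0)$.

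Let $L_q$ be the set of words defined from $q$. Two events are \emph{independent} if no $\Sigma_i$ contains both.

\begin{definition}[Conflict]
A \emph{conflict} at $q$ is a family of words of one of two types.
\begin{enumerate}
\item Let a symbol $a$ be forbidden in $qw$. For each $i\in I(a)$, let $w_i\in L_q$ be such that $P_i(w_i)=P_i(w)$ and $a$ is required in $qw_i$. The conflict consists of the words $w_i$, together with $w$ if $a\notin\Sigma_v$, or with $wa$ if $a\in\Sigma_v$.
\item Let $a$ and $b$ be independent, and let $qxab$ and $qxba$ be defined and different. The conflict consists of the word $xab$. \QEDopen
\end{enumerate}
\end{definition}

The first type is a failure of coobservability~\cite{RudieWonham}. The second says that an order of events that nobody sees will matter later. A conflict is \emph{silent} if all its words are.

\begin{lemma}\label{lem:conflict}
A treaty is part of a $Q$-plan at $q$ if and only if no conflict at $q$ is silent. \QED
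\end{lemma}

Silence is a local decision, so making some words silent forces other words to be silent too. The following notion records how a conflict can be forced in this way.

\begin{definition}[Obstruction]
An \emph{obstruction} at $q$ is a family $F$ obtained from a conflict at $q$ by choosing, for every word $z$ of the conflict and every $i$, a word $v\in L_q$ with $P_i(v)=P_i(z)$. If $z$ is the word $wa$ of the first type and $a\in\Sigma_i$, then $v$ is required to end with $a$. \QEDopen
\end{definition}

\subsection{Computation of the rate}
Define
\begin{equation}\label{eq:Psi}
\Psi t(q)=\inf_{F\text{ obstruction at }q}\ \max_{v\in F}\ \bigl(|v|+t(qv)\bigr)\,.
\end{equation}
A vector $t$ is \emph{consistent} if $t(q)\le 1+t(qa)$ for every transition of $H$. For a consistent $t$ and a threshold $\theta\le\infty$, the language
\[
M=\{w\in L_q\mid |w|+t(qw)<\theta\}
\]
is prefix-closed. The \emph{threshold treaty} $T(q,t,\theta)$ is given by $T_i=P_i(M)\cup\{\eps\}$. It is the least treaty that makes $M$ silent, and its role is like that of the infimal superlanguages in~\cite{KMS}. The key step is that the optimization over all plans in~(\ref{eq:Phi}) can be replaced by~(\ref{eq:Psi}).

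\begin{proposition}[Duality]\label{prop:dual}
The vector $\Psi t$ is consistent for every $t$. If $t$ is consistent, then $\Phi t=\Psi t$. Moreover, for consistent $t$ and $\theta\le\Psi t(q)$, the treaty $T(q,t,\theta)$ is part of a $Q$-plan at $q$ whose exits $w$ all satisfy $|w|+t(qw)\ge\theta$. \QED
\end{proposition}

\begin{lemma}\label{lem:poly}
For fixed $m$, $\Psi$ is a game operator that can be written down, with unary weights, in time polynomial in the size of $H$. \QED
\end{lemma}

\begin{algorithm}[Solving a modular instance]\label{alg}
Let a generator for $K$ be given.
\begin{enumerate}
\item Compute $H$, the operator $\Psi$, and its value $\nu=\nu(q_0)$. Output $\rho=1/\nu$.
\item If $\nu<\infty$, compute a vector $\beta_0$ for $\Psi$ and $\mu=\nu$ by Lemma~\ref{lem:game}, and put $\beta=\min(0,\Psi\beta_0-\nu)$. In a round that starts in $q$, use the treaty $T(q,\beta,\nu+\beta(q))$.
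\item If $\nu=\infty$, find the largest $s$ with $\Psi^s(0)(q_0)<\infty$. In a round that starts in $q$ after $j$ sessions, use the treaty $T(q,\Psi^{s-j}(0),\infty)$.
\item Supervisor $i$ refuses a symbol unless it is required after some silent word of $L_q$ that matches its local word. The coordinator vetoes forbidden events where it may.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{thm:modular}
For modular instances with fixed $m$, Algorithm~\ref{alg} computes $\rho$, and the vectors that define its treaties, in time polynomial in the size of the generator for $K$. The resulting protocol $\pi$ is a solution.
\begin{enumerate}
\item If $\rho>0$, then $\pi$ is finite-state and $c_\pi(n)\le\rho n+|Q|$.
\item If $\rho=0$, then $\pi$ holds at most $s<|Q|$ sessions in total, and no solution has a smaller bound.
\end{enumerate}
Moreover, $c(n)=\max\{j\mid \Psi^j(0)(q_0)\le n\}$ for all $n$. \QED
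\end{theorem}

For $\rho>0$, the rule is simple. After a session in state $q$, supervisor $i$ opens the next session as soon as its local word $u$ satisfies
\[
\min\{|w|+\beta(qw)\mid w\in L_q,\ P_i(w)=u\}\ \ge\ \beta(q)+1/\rho\,.
\]
The left side is a shortest-path computation and can be evaluated online. We claim no polynomial bound for tabulating the supervisors as automata.

\begin{theorem}\label{thm:pspace}
A modular instance has $\rho>0$ if and only if some state $q$ has an obstruction $F$ such that $q$ is reachable from $qv$ for all $v\in F$. If $m$ is part of the input, deciding this is PSPACE-complete, even if every shared event is shared by all components. \QED
\end{theorem}

\section{Comparison with coordination control}\label{sec:comparison}
Let $\Sigma_v$ be the set of all controllable events. A solution in the sense of~\cite{KMS} with coordinator alphabet $\Sigma_k$ is then a protocol that always uses the treaty $T_i=(\Sigma_i\setminus\Sigma_k)^*$. Indeed, the history and the local word determine the projection to $\Sigma_i\cup\Sigma_k$, and an event of $\Sigma_k$ can be vetoed whenever one of the supervisors disables it. Hence $c(n)$ is a lower bound on the worst-case number of occurrences of coordinator events, for all choices of $\Sigma_k$ at once. Every fixed alphabet may be far from this bound.

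\begin{example}
Consider the free instance with $\Sigma_1=\{a\}$, $\Sigma_2=\{b\}$ and $K=\{\eps\}\cup a\{a,b\}^*$. Since $K\ne P_1(K)\|P_2(K)$, the alphabet $\Sigma_k$ must contain $a$ or $b$. Then $a^n$ or $ab^{n-1}$ has at least $n-1$ coordinator events. A protocol needs one session, after the first $a$. \QEDopen
\end{example}

\section{A buffer}\label{sec:buffer}
A producer with event $a$ and a consumer with event $b$ share an initially empty buffer of capacity $2h$, where $h\ge1$. The instance is free, $\Sigma_v=\emptyset$, and $K$ consists of the words that cause neither overflow nor underflow. The states are $0,\dots,2h$. We show that
\[
\rho=\frac12+\frac1{2h}\,.
\]
Put $\nu=2h/(h+1)$ and $\beta(q)=(\nu-1)\min(q,2h-q)$. This vector is consistent. It suffices to check $\Phi\beta=\nu+\beta$, which gives $t_j=j\nu+O(1)$. By symmetry, let $q\le h$.

The words $b^q$ and $ab^q$ form a conflict for $b$, which yields the obstruction $\{a,b^q\}$. Therefore
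\[
\Phi\beta(q)=\Psi\beta(q)\le\max(1+\beta(q+1),\,q)\le\nu+\beta(q)\,.
\]
For the converse and $q<h$, use the treaty $(\{\eps\},b^*)$. It has no silent conflict, and an exit $w=b^ka$ satisfies $|w|+\beta(qw)=\nu+\beta(q)+k(2-\nu)$. For $q=h$, let both sides be silent for $h-1$ of their own events. Again no conflict is silent, and every exit has length at least $h=\nu+\beta(h)$.

Thus one side reports each of its events until a session finds the buffer half full. Both then stay silent until one of them could have reached a boundary.

\section{Conclusion and further discussion}
With instantaneous sessions of unit cost, the least rate of communication is rational for every solvable instance of Problem~\ref{problem}, and only the test for rate zero stands in the way of computing it. For modular instances, obstructions remove this difficulty.

The results have limits. Algorithm~\ref{alg} does not use the plant, but it needs a generator for a controllable specification, and obtaining one may require a monolithic computation. The degree of its polynomial grows quickly with $m$. If $\rho=0$, the few sessions may carry long reports. Theorem~\ref{thm:general} then gives finite-state solutions at every positive rate.

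A session can be implemented by $m$ broadcasts, and every exchange needs at least one. For $\Sigma_v=\emptyset$, a solution of rate $\rho$ is therefore within a factor $m$ of the least rate of broadcasts. We leave open the exact optimum for that cost, as well as channels with delays or losses.

\appendix

\begin{pf}{Lemma~\ref{lem:game}}
Read $\Phi$ as a game between Max and Min. In a move from $x$, they resolve the maximum and the minimum of coordinate $x$ in the order in which these occur. The selected term $k+t(y)$ adds $k$ to the payoff and leads to $y$. If Min faces an empty minimum, the payoff is $\infty$. Then $t_j(x)$ is the value of the game of $j$ moves.

Let $W$ bound the weights. Redirect every empty minimum to a new position with a loop of weight $W+1$. We use the following theorem~\cite{EM,ZP}. In a finite game with integer weights and no dead ends, there are numbers $v(x)$ and a positional strategy for each player such that every cycle reachable from $x$ has mean weight at least $v(x)$ under the strategy of Max, and at most $v(x)$ under that of Min. The numbers and strategies are computable in polynomial time for unary weights. In particular, $v(x)$ is the mean of the cycle reached when both strategies are played.

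If $v(x)>W$, no cycle inside $X$ is reachable under the strategy of Max, so $t_N(x)=\infty$. If $v(x)\le W$, the strategy of Min avoids empty minima. A play inside $X$ splits into cycles and fewer than $N$ other moves, so $(j-N)v(x)\le t_j(x)\le jv(x)+NW$. This proves the first claim.

Fix the strategy of Max. Values do not decrease along its plays. For $\nu(x)\ge\mu$, let $\beta(x)$ be the least sum of the numbers $k-\mu$ along a finite, possibly empty, play from $x$ inside $X$. Cycles have nonnegative sums, so $\beta$ is found by shortest paths and obeys the stated bounds. Every move from $x$ to $y$ under the strategy satisfies $k+\beta(y)\ge\mu+\beta(x)$. Hence $\Phi\beta\ge\mu+\beta$.
\end{pf}

\begin{pf}{Lemma~\ref{lem:finite}}
Fix $B\in Y$. By liveness, there is a $Y$-plan at $B$. A plan makes one of finitely many choices for each local word and each report, so plans form a compact space in the product topology. Finitely many of these choices determine the runs of length at most $k$, the symbols allowed after them, the steps of length at most $k+1$, their successors, and which of them are exits. In the second condition of Definition~\ref{def:Yplan}, it suffices to extend a run up to its next observable event. Hence the $Y$-plans at $B$ form a closed set.

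Let $\lambda_p(B')\in\mathbb N\cup\{\infty\}$ be the least length of an exit of $p$ with successor $B'$. By the above, the map $p\mapsto\lambda_p$ into $(\mathbb N\cup\{\infty\})^Y$ is continuous, so its image is compact. Every vector of the image lies below a maximal one: among the vectors above it, minimize $\sum_{B'}2^{-\lambda(B')}$. The maximal vectors form an antichain, which is finite by Dickson's lemma. Finally, $\Phi_Yt(B)$ is the maximum over these vectors of $\min\{\lambda(B')+t(B')\mid\lambda(B')<\infty\}$.
\end{pf}

We need three auxiliary lemmas. For $0<r\le\infty$, let $Y_r$ be the set of estimates that are solved at a rate less than $r$.

\begin{lemma}\label{lem:shift}
A protocol that solves an estimate at a rate less than $r$ stays in $Y_r$. The set $Y_r$ is live.
\end{lemma}
\begin{proof}
Let $\pi$ solve $B$ at a rate less than $r$. Its first plan satisfies the first two conditions of Definition~\ref{def:Yplan}, the second because every run extends to an accepting execution.

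Let $(q,xa)$ be a step with successor $B'$. We define a protocol $\pi'$. If the step is an exit, $\pi'$ is the continuation of $\pi$ after its report. Otherwise, $\pi'$ acts as $\pi$ would if each supervisor $i$ had already seen $P_i(xa)$. That is, these words are prefixed to the local words of the first round, also in its report. In both cases, $\pi'$ depends only on the report of $xa$.

Every state of $B'$ has the form $q'x'a$ for a step with that report. The executions of $\pi'$ from this state are exactly the continuations of $(q',x'a)$ under $\pi$, with the same allowed symbols and the same sessions. So $\pi'$ solves $B'$, and $c_{\pi'}(n)\le c_\pi(n+|xa|)$. Thus $B'\in Y_r$, and the first claim follows by induction on the history.

Define $\pi^0$ recursively. It starts with the first plan of $\pi$ cut at depth zero, and after the first step it continues as $(\pi')^0$. It has the same executions and allowed symbols as $\pi$, so it solves $B$. By induction, it stays in $Y_r$.
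\end{proof}

\begin{lemma}\label{lem:horizon}
Let $Y$ be live, $B\in Y$, and $t_j=\Phi_Y^j(0)$. If $t_j(B)<\infty$, every protocol that stays in $Y$ from $B$ has an execution with $j$ sessions and length at most $t_j(B)$. For every $j$, some such protocol has no execution with $j$ sessions and length less than $t_j(B)$.
\end{lemma}
\begin{proof}
We use induction, the case $j=0$ being trivial. By~(\ref{eq:Phi}), the first plan has an exit $(q,w)$ with successor $B'$ such that $|w|+t_{j-1}(B')\le t_j(B)$. The continuation of the protocol has an execution with $j-1$ sessions and length at most $t_{j-1}(B')$ from some state of $B'$. That state is reached by an exit with the same report as $w$, hence of the same length. Concatenation proves the first claim.

For the second, start with a plan that attains the supremum in $\Phi_Yt_{j-1}(B)$. After an exit, continue with the protocol for its successor and $j-1$.
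\end{proof}

Let $\Phi_{Y,D}$ be the operator~(\ref{eq:Phi}) restricted to plans of depth at most $D$, and let $\nu_{Y,D}$ be its least value. Clearly, $\nu_{Y,D}\le\nu_Y$.

\begin{lemma}\label{lem:cut}
Let $Y$ be live, $N=|Y|$, $\mu$ rational with $0<\mu\le\nu_Y$, and $D\ge N\mu$. Then $\nu_{Y,D}\ge\mu$. Moreover, one can compute $Y$-plans $p_B$ at the estimates $B\in Y$, of depth at most $D$, such that any $j$ consecutive rounds played with them have total length at least $\mu(j-N)$.
\end{lemma}
\begin{proof}
Lemma~\ref{lem:game} gives $\beta:Y\to[-(N-1)\mu,0]$ and a $Y$-plan at every $B$ whose exits $(q,w)$, with successor $B'$, satisfy
\begin{equation}\label{eq:pot}
|w|+\beta(B')\ge\mu+\beta(B)\,.
\end{equation}
Cut this plan at depth $D$. The runs of the cut are the original runs whose projections have length at most $D$. They keep their allowed symbols and their extensions up to the next observable event, and the resulting steps keep their successors. So the cut is a $Y$-plan. A new exit has length greater than $D\ge N\mu$, so it also satisfies~(\ref{eq:pot}). Hence $\Phi_{Y,D}\beta\ge\mu+\beta$, which gives $\Phi_{Y,D}^j(0)\ge j\mu+\beta$ and $\nu_{Y,D}\ge\mu$.

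There are finitely many plans of depth at most $D$. The runs of each are paths in a finite graph on $Q\times T_1\times\dots\times T_m$. So $\Phi_{Y,D}$ is computable, and Lemma~\ref{lem:game} applied to it yields a vector and plans that satisfy~(\ref{eq:pot}). Summing~(\ref{eq:pot}) over $j$ rounds gives the bound.
\end{proof}

\begin{pf}{Proposition~\ref{prop:char}}
Let $Y$ be live with $B_0\in Y$, and take $\mu$, $N$ and $p_B$ as in Lemma~\ref{lem:cut}. For $B\in Y$, let $\sigma_B$ be a protocol of depth zero that solves $B$ and stays in $Y$. Choose $\ell$ such that every $\sigma_B$ has an accepting execution of length less than $\ell$ from every $q\in B$.

We alternate two phases. An \emph{economy phase} plays $k>N$ rounds with the plans $p_B$. A \emph{completion phase} that starts at $B$ follows $\sigma_B$ for $\ell$ rounds. This protocol is finite-state and stays in $Y$. In particular, it allows all required symbols and no forbidden one.

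By the second condition of Definition~\ref{def:Yplan}, every execution extends to an accepting one or to a longer one. Under a plan of finite depth, rounds have bounded length. So repeated extension leads to an accepting execution or to the start of a completion phase. In the latter case, the choice of $\ell$ gives an accepting extension. Hence the protocol is a solution. Its rate is at most
\begin{equation}\label{eq:rate}
\frac{k+\ell}{\mu(k-N)}\,.
\end{equation}
Letting $k\to\infty$ and $\mu\to\nu_Y$ gives $\rho\le1/\nu_Y$.

Conversely, suppose that a solution exists. There are finitely many estimates, so $Y_r$ is the same set $Y$ for all $r>\rho$ close enough to $\rho$. It contains $B_0$. By Lemma~\ref{lem:shift}, it is live, and every $B\in Y$ is solved at a rate less than $r$ by a protocol that stays in $Y$. By Lemmas~\ref{lem:horizon} and~\ref{lem:game}, that rate is at least $1/\nu(B)$, where $\nu(B)$ is the value of $\Phi_Y$ at $B$. Letting $r\to\rho$ gives $1/\nu_Y\le\rho$.
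\end{pf}

\begin{pf}{Theorem~\ref{thm:general}}
A protocol of depth zero is a labeling of the tree $\Sigma_o^*$ by finitely many possible plans. Its executions are paths in a graph on $\Sigma_o^*\times Q$ whose edges are determined by the labels. Solving $B$ and staying in $Y$ are expressed by reachability in this graph, and hence in monadic second-order logic over the tree. By Rabin's theorems, satisfiability in this logic is decidable, and a satisfiable formula has a computable regular model~\cite{Thomas}. So the live sets, the protocols $\sigma_B$ and the number $\ell$ are computable. By Proposition~\ref{prop:char}, solvability is decidable.

(1) Rationality follows from Proposition~\ref{prop:char} and Lemma~\ref{lem:game}. Take a live $Y\ni B_0$ with $\nu_Y=1/\rho$. Alternate the phases as above, but let the $k$th economy phase have $k$ rounds and use the plans for $\mu_k=\min(k,\nu_Y)$. The same argument shows that this is a solution. An execution with $j$ sessions meets $O(\sqrt j)$ phases. For every fixed finite $\mu\le\nu_Y$, its length is therefore at least $\mu(j-O(\sqrt j))$. So the rate is $\rho$.

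(2) Let $D\ge 2^{|Q|}/r$. By Lemma~\ref{lem:cut}, $\min(\nu_Y,1/r)=\min(\nu_{Y,D},1/r)$, which is computable. The maximum of these numbers over the live sets containing $B_0$ is $1/\max(\rho,r)$. If $r>\rho$, repeat the computation for $r/2$. It gives $\mu=1/\max(\rho,r/2)>1/r$ and a live $Y\ni B_0$ with $\nu_Y\ge\mu$. Choose $k$ so that~(\ref{eq:rate}) is at most $r$.

(3) Let $A=K$. A protocol that allows all required symbols and no forbidden one generates $\overline K$ and marks $K$. With Lemma~\ref{lem:shift}, the solutions are thus exactly the protocols that stay in $Y_\infty$. Let $t_j$ and $\nu$ refer to $\Phi_{Y_\infty}$. By Lemma~\ref{lem:horizon},
\begin{equation}\label{eq:cn}
c(n)=\max\{j\mid t_j(B_0)\le n\}\,,
\end{equation}
so $c(n)=n/\nu(B_0)+O(1)$.

If $\nu(B_0)=\infty$, then some $t_j(B_0)$ is infinite, and Lemma~\ref{lem:horizon} gives a solution with fewer than $j$ sessions in total. Otherwise, apply Lemma~\ref{lem:game} with $\mu=\nu(B_0)$. At each estimate where $\beta$ is finite, it gives a plan that satisfies~(\ref{eq:pot}), and whose exits therefore lead to such estimates again. These plans form a solution with at most $n/\mu+O(1)$ sessions. In both cases $\rho=1/\nu(B_0)$.

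If $\rho>0$, the procedure of (2), run with $r=1,\frac12,\frac13,\dots$, eventually finds $\rho$ and a live $Y\ni B_0$ with $\nu_Y=1/\rho$. The plans of Lemma~\ref{lem:cut} for $\mu=1/\rho$, without completion phases, form a finite-state solution with $c_\pi(n)\le\rho n+|Y|$.
\end{pf}

\begin{pf}{Theorem~\ref{thm:undec}}
We use the encoding of Post's correspondence problem known from joint observability~\cite{Tripakis}, and add a restart event $f$. Given pairs $(u_k,v_k)_{k\in J}$ of words over $\Delta$, let $\Sigma_1=J\cup\{a,e,f,g\}$ and $\Sigma_2=\Delta\cup\{b,e,f,g\}$. Put
\[
U=ab\{ku_k\mid k\in J\}^+,\qquad V=ba\{kv_k\mid k\in J\}^+,\qquad R=((U\cup V)f)^*.
\]
Let $L(G)=L_m(G)=\overline{R(U\cup V)eg}$ and $A=K=\overline{R(Ueg\cup Ve)}$. Only $g$ is controllable, by both supervisors. Holding a session after every event gives a solution. The correspondence problem has a match if and only if $x\equiv y$ for some $x\in U$ and $y\in V$.

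If there is no match, one session at $e$ suffices. Since $f$ is shared, the report gives both projections of the last block, and they tell whether it lies in $U$ or in $V$. So $\rho=0$.

Now let $x\equiv y$, and suppose that a solution holds no session during the last copy of $x$ in $(xf)^jx$. Then $(xf)^jxe$ and $(xf)^jye$ produce the same history and the same local words. But $g$ is required after the first and forbidden after the second, a contradiction. So every copy of $x$ costs a session, and $\rho\ge1/|xf|>0$.
\end{pf}

\begin{pf}{Lemma~\ref{lem:free}}
Apply a solution of the free instance to $G$. Its refusals of uncontrollable events lose their effect. By controllability, no such event leads from $\overline K$ to $L(G)\setminus\overline K$. So the closed loop still generates $\overline K$ and marks $K$.

Conversely, take a solution of the modular instance. After a word $w$, supervisor $i$ knows $P_i(w)$. Drop all refusals of uncontrollable events. Then let supervisor $i$ also refuse every $a\in\Sigma_i$ with $P_i(w)a\notin L(G_i)$, and refuse $\#$ if $P_i(w)\notin L_m(G_i)$. On the free instance, this protocol has the original closed loop and the original sessions.
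\end{pf}

\begin{pf}{Lemma~\ref{lem:conflict}}
(Only if) A $Q$-plan allows exactly the required symbols after each run, so its runs are the silent words of $L_q$. Suppose that a conflict of the first type is silent. No supervisor $i\in I(a)$ refuses $a$ after $w$, because it does not do so after $w_i$. No veto applies either. So a forbidden symbol is allowed, a contradiction.

If a conflict $xab$ of the second type is silent, then $xab$ and $xba$ are equivalent runs. The same symbols are allowed, hence required, after both. Since successors are singletons, each required event leads from $qxab$ and $qxba$ to the same state. By minimality $qxab=qxba$, a contradiction.

(If) Suppose that no conflict is silent. We claim that if $w\in L_q$ is silent and $w'\equiv w$, then $qw'$ is defined and equals $qw$. Equivalent words are related by a sequence of swaps of adjacent independent events~\cite{Traces}. We may thus assume that $w=xaby$ and $w'=xbay$. All prefixes of both words are silent.

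If $w'\notin L_q$, let $zc$ be its shortest prefix outside $L_q$. Put $z'=xa$ if $z=x$, put $z'=x$ if $z=xb$, and put $z'=xaby'$ if $z=xbay'$. In each case $c$ is required in $qz'$, and $P_i(z')=P_i(z)$ for all $i\in I(c)$. This gives a silent conflict of the first type. So $w'\in L_q$. Also $qxab=qxba$, since otherwise $xab$ would be a silent conflict. The claim follows.

Define refusals and vetoes as in the last step of Algorithm~\ref{alg}. By the claim, the report of $xa$ determines $qx$, so the vetoes are well defined. Required symbols are allowed. If a symbol $a$ is forbidden after a silent $w\in L_q$ and nobody in $I(a)$ refuses it, then silent words $w_i$ exist as in a conflict. As no conflict is silent, $a\in\Sigma_v$ and $wa$ is not silent, so $a$ is vetoed. This proves the first condition of Definition~\ref{def:Yplan}. The second holds because $H$ is trim, and the third by the claim.
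\end{pf}

\begin{pf}{Proposition~\ref{prop:dual}}
If $F$ is an obstruction at $qa$, then $aF$ is an obstruction at $q$: prefix all words involved by $a$. So $\Psi t(q)\le1+\Psi t(qa)$.

Let $t$ be consistent. Take a $Q$-plan and an obstruction $F$ at $q$. If all words of $F$ were silent, then every word $z$ of the underlying conflict would have $P_i(z)\in T_i$ for all $i$, contrary to Lemma~\ref{lem:conflict}. So some $v\in F$ is not silent. Its shortest nonsilent prefix $w$ is an exit, and consistency gives $|w|+t(qw)\le|v|+t(qv)$. Hence $\Phi t\le\Psi t$.

Now let $\theta\le\Psi t(q)$ and consider $T(q,t,\theta)$. If $M=\emptyset$, only $\eps$ is silent. No conflict is silent then, since no symbol is both required and forbidden in $q$.

If $M\ne\emptyset$, then $T_i=P_i(M)$. Suppose that a conflict is silent. For each of its words $z$ and each $i$, choose a shortest $v\in M$ with $P_i(v)=P_i(z)$. Since $M$ is prefix-closed, $v$ is empty or ends with an event of $\Sigma_i$. These words form an obstruction contained in $M$. So $\Psi t(q)<\theta$, a contradiction.

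By Lemma~\ref{lem:conflict}, the treaty is part of a $Q$-plan. Its exits lie outside $M$, which is the claimed inequality. Taking $\theta=\Psi t(q)$ gives $\Phi t\ge\Psi t$.
\end{pf}

\begin{pf}{Lemma~\ref{lem:poly}}
Fix $q$, the type of the conflict, and, for the first type, the symbol $a$. If $a\in\Sigma_v$, temporarily remove the final $a$ from $wa$ and from the words of the obstruction that are required to end with it. The conflict and the obstruction together have at most $(m+1)^2$ words. Their constraints $P_i(z)=P_i(z')$ are the edges of a tree on these words. Label each edge by its index $i$.

We build a product automaton, in the manner of the coobservability test of~\cite{RudieWillems}. Every vertex of the tree runs a copy of $H$ from $q$ that also remembers its last two transitions. A move chooses an event $b$, keeps the edges with a label $i$ such that $b\in\Sigma_i$, and lets all copies in one connected component read $b$.

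Every path produces words that satisfy the constraints. Conversely, every such family of words in $L_q$ is produced by a path, by induction on the tree. Indeed, a new leaf attached by an edge labeled $i$ joins the moves of its neighbor on $\Sigma_i$, and its other events are inserted as separate moves.

The last product state of a path determines whether the words give a conflict with an obstruction, and in which states they end. Deleting a cycle keeps this state and lengthens no word. So in~(\ref{eq:Psi}) we need only paths shorter than the number $S$ of product states, which is polynomial for fixed $m$. Add to the product a length counter bounded by $S$ for each word. Reachability in this graph of polynomial size lists all the tuples $(|v|,qv)_{v\in F}$ that are needed.
\end{pf}

\begin{pf}{Theorem~\ref{thm:modular}}
By Lemma~\ref{lem:free}, we may work with the free instance, where $Y_\infty=Q$. The zero vector is consistent, so Proposition~\ref{prop:dual} gives $t_j=\Psi^j(0)$, and every $t_j$ is consistent. The formulas for $c(n)$ and $\rho$ follow from~(\ref{eq:cn}) and Theorem~\ref{thm:general}. The running time follows from Lemmas~\ref{lem:poly} and~\ref{lem:game}.

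Let $\nu<\infty$. All states are reachable from $q_0$, so consistency gives $\nu(q)\ge\nu$ for all $q$. Hence $\beta_0$ is finite and $-(|Q|-1)\nu\le\beta_0\le\beta\le0$. The vector $\beta$ is consistent, being the minimum of two consistent vectors, and
\[
\Psi\beta\ge\Psi\beta_0\ge\nu+\beta\,.
\]
By Proposition~\ref{prop:dual}, the algorithm uses $Q$-plans that satisfy~(\ref{eq:pot}) with $\mu=\nu$. So $\pi$ is a solution, and summation gives $c_\pi(n)\le\rho n+|Q|$. It has one plan for each state, of depth at most $|Q|\nu$.

Let $\nu=\infty$. Then $s<|Q|$ and $t_{s+1}(q_0)=\infty$. By induction and Proposition~\ref{prop:dual}, the state $q$ after $j\le s$ sessions has $t_{s+1-j}(q)=\infty$, and the treaty used there is part of a $Q$-plan. For $j=s$ there is no exit, since $t_0=0$. So $\pi$ is a solution with at most $s$ sessions. By~(\ref{eq:cn}), $c(n)=s$ for large $n$.
\end{pf}

\begin{pf}{Theorem~\ref{thm:pspace}}
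Given such an obstruction, consistency yields a constant $C$ with $t_{j+1}(q)\le C+t_j(q)$ for all $j$. So all $t_j(q)$, and hence all $t_j(q_0)$, are finite, and $\rho>0$.

Conversely, let $\rho>0$. The set $Z=\{q\mid t_{|Q|}(q)<\infty\}$ contains $q_0$. Choose $q\in Z$ such that every state of $Z$ reachable from $q$ can reach $q$. By Lemma~\ref{lem:game}, $t_{|Q|+1}(q)$ is finite. So all words of some obstruction at $q$ end in $Z$, as required.

The criterion is tested in nondeterministic polynomial space by guessing a path in the product automaton of Lemma~\ref{lem:poly}. By Savitch's theorem, the problem is in PSPACE.

For hardness, let $R_1,\dots,R_m\subseteq\Delta^*$, $m\ge2$, be given by deterministic automata. Nonemptiness of their intersection is PSPACE-complete~\cite{Kozen}. Put $\Sigma_i=\Delta\cup\{e,a_i\}$ and
\[
E=\bigcup_i a_iR_ie,\qquad E'=\{a_1,\dots,a_m\}^m\Delta^*e,\qquad K=\Sigma^*\setminus E^*E'\,.
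\]
The language $K$ has a generator of polynomial size, is closed under $\equiv$, and satisfies $\overline K=\Sigma^*$. Consider the free instance.

If $z\in\bigcap_iR_i$, then $a_1\cdots a_mze$ and the words $w_i=a_ize$ form a conflict for $\#$ at $q_0$. The words $w_i$ form an obstruction for it, and all lead back to $q_0$. So $\rho>0$.

Suppose that the intersection is empty. Split words into blocks after each $e$. Initially, let everything be allowed. Supervisor $i$ opens a session at the end of a block if its projection of the block contains $a_i$ and is not in $a_iR_ie$. Such a block is not in $E$. Every block in $E'$ is of this kind for some $i$, since otherwise each $a_i$ would occur in it exactly once and its $\Delta$-part would lie in every $R_i$. Hence all words without a session are in $K$.

The first report determines whether the current word is in $K$, and the supervisors mark accordingly. All its proper extensions are in $K$. The next event opens a second session, after which everything is allowed silently. So $\rho=0$.
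\end{pf}

\end{document}
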